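# The Price of Robust Long-Term Fairness in Multi-Agent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slight bias towards an under-represented group may draw more of its members into future applicant pools. Puranik et al. (2024) showed that this effect can reverse when several institutions compete, and asked for policies that are robust to the way the pool evolves. We solve this problem for large matching markets with arbitrary preferences, institution-specific scores and any number of identically distributed groups. We propose the *Gated Greedy* policy, which steers the pool to its target under every group-neutral evolution model, even an adversarial one. Its worst-case total cost tends to $S\,D_\infty(\alpha\|s_0)$. Here $S$ is the total margin by which applicants clear the group-blind cutoffs, and $D_\infty$ is the max-divergence of the target from the initial pool. No slightly biased policy does better, even if it is centralized and knows the model. The cost of the same policy vanishes when influence is bounded above and away from zero. In contrast, group-specific thresholds are not robust: in one market they all fail under a model arbitrarily close to pure positive reinforcement. For ranked institutions and distinct score distributions, we determine when robustness is possible and what it costs.

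## 1 Introduction

Admission and hiring decisions affect who applies next. If admitted members of a group encourage others to follow them, a temporary bias can change the applicant pool permanently. However, a policymaker rarely knows which admitted applicants provide this encouragement. It might come from all of them, from those at the best institutions, or from those at the top of their class.

Puranik et al. (2024) showed that the distinction matters. Their Multi-agent Fair-Greedy (MFG) policy reaches a fairness target when all admitted applicants count equally. When only the top of each class counts, it can drive the minority out of the pool. They proposed a centralized version (CMFG), supported by simulations. They left open how to design robust policies, how competitors might cooperate, what support after admission can achieve, and what changes without a common ranking of institutions.

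We address these questions through a minimax problem. A policy must reach the target however influence is distributed, provided that two applicants who differ only in their group have equal influence at the same institution. We find the exact value of this problem for slightly biased policies, and a policy that attains it in the limit.

**Contributions.**

- We prove that Gated Greedy converges under every evolution model and is asymptotically minimax optimal (Theorem 1). Each institution selects by score among eligible applicants, using one shared eligibility bit per applicant.
- We show that no market admits a robust threshold policy, short of excluding the majority altogether. In one market, even a central planner who knows the model cannot raise the minority share with thresholds (Theorem 2). MFG and CMFG are both threshold policies.
- For distinct score distributions, we show that robustness is governed by whether their overlap exceeds total capacity, and we compute its permanent cost (Theorem 3).

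## 2 Related Work

Liu et al. (2018) showed that static fairness constraints can cause delayed harm. Mouzannar et al. (2019) and Heidari and Kleinberg (2021) study affirmative action under specified dynamics, and Chung (2000) models the effect of role models. Jabbari and Wang (2026) bound a long-term price of fairness under known score dynamics, while Yin et al. (2023) learn unknown dynamics by reinforcement learning. Our policy handles competing institutions and does not learn the dynamics, which may change in every round.

We describe markets by cutoffs, following Azevedo and Leshno (2016). Our measure of bias is in the spirit of the subset instability of Jagadeesan et al. (2021). Çelebi and Flynn (2023) relate diversity objectives to adaptive score bonuses, a relation we use for MFG. Kojima (2012) showed that quotas can harm their intended beneficiaries, and Sander (2004) described how preferences at top schools cascade to lower tiers. Penn and Patty (2026) find that thresholds can be suboptimal for a different reason, namely strategic responses.

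Our gate combines rejection sampling (von Neumann, 1951) with a focus on borderline cases, as in the preferential sampling of training data by Kamiran and Calders (2012). Neither device is new. Our contribution is the guarantee they give in a market, together with the matching lower bound and the impossibility results.

*Closest prior work:* Puranik et al. (2022) introduced positive reinforcement for one institution. Puranik et al. (2024) prove convergence for two groups, ranked institutions and pure positive reinforcement, and negative feedback for a sufficiently small role-model fraction. We know of no earlier guarantee or lower bound for this setting that is uniform over evolution models.

## 3 Modeling Robust Multi-Agent Decision-Making

There are $K$ institutions with capacities $c_k>0$ and $C=\sum_k c_k<1$. In round $t$, group $g$ forms a fraction $s_t^g$ of the pool. The initial state $s_0$ and the target $\alpha$ are probability vectors with positive entries.

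An applicant's *type* $\omega=(x,\succ)$ consists of a score $x_k$ at each institution and a strict preference over the institutions and the outside option $\varnothing$. Institution $k$ is *acceptable* if $k\succ\varnothing$.

**Assumption 1.** The pool is a unit mass of applicants, and types have the same law $\mu$ in every group.

These are the large-pool and identical-distribution assumptions of Puranik et al. (2024), with the state identified with its mean. We relax the second in Section 4.1.

Given cutoffs $P\in\mathbb R^K$, let $j_P(\omega)$ be the applicant's favorite option in $\{k:x_k\ge P_k\}\cup\{\varnothing\}$. Define the demand and the applicant's *margin* by
$$Q_k(P)=\mu(j_P=k),\qquad u_P(\omega)=\max_{k\succ\varnothing}(x_k-P_k),$$
where an empty maximum is $-\infty$. She obtains a seat exactly when $u_P\ge0$.

**Assumption 2.** Each score has a continuous distribution and a finite mean. Each institution $k$ is acceptable to a mass greater than $C$, or is the first choice of a mass greater than $c_k$. The equation $Q(P)=c$ has a unique solution $P^*$.

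Uniqueness is the typical case (Azevedo and Leshno, 2016). The *ranked market* of Puranik et al. has one common score and the common preference $1\succ\dots\succ K\succ\varnothing$. It satisfies Assumption 2 if the score has a finite mean and a density that is positive on an interval and zero elsewhere.

An *outcome* specifies probabilities $q^g(j\mid\omega)$ of placement at acceptable institutions or $\varnothing$, and fills every seat. A *policy* chooses an outcome in each round, possibly using the whole history.

**Resource pool evolution.** An *evolution model* assigns an influence $w_t(\omega,k)\ge0$ to type $\omega$ at institution $k$. The function $w_t$ may depend arbitrarily on the history and the current outcome. It must be the same for all groups and give positive, finite total influence. The pool moves towards the groups' shares of influence:
$$\pi_t^g\ \propto\ s_t^g\int\sum_k q_t^g(k\mid\omega)\,w_t(\omega,k)\,d\mu,\qquad s_{t+1}=s_t+\eta_t(\pi_t-s_t).\tag{1}$$
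Here $\sum_g\pi_t^g=1$, $\eta_t\in(0,1)$ and $\sum_t\eta_t=\infty$.

Pure positive reinforcement is the case $w_t\equiv1$. Weighted reinforcement lets $w_t$ depend on $k$. Role-model reinforcement with parameter $r$ gives influence $1$ to the top fraction $r$ of each class and $0$ to the rest. We call a model *$\Lambda$-bounded* if $1\le w_t\le\Lambda$.

**Cost of a policy.** The score adjustment needed to justify placing $\omega$ at $j$ under cutoffs $P$ is
$$d_P(\omega,j)=\max\Big\{0,\ P_j-x_j,\ \max_{k\succ j}(x_k-P_k)\Big\},$$
with the middle term omitted for $j=\varnothing$. The *bias* of an outcome is
$$b(q)=\inf_P b(q,P),\qquad b(q,P)=\sum_g s^g\int\sum_j q^g(j\mid\omega)\,d_P(\omega,j)\,d\mu .$$
It is the least total adjustment that turns the outcome into group-blind selection. It also bounds the total score that any institution could gain by exchanging admits for applicants who prefer it to their placement.

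The *cost* of a policy is $\sum_t\eta_tb_t$, where $b_t=b(q_t)$. For constant steps, this is $\eta$ times the undiscounted sum of all biases.

**Gated Greedy policy.** Fix $\delta\in(0,1]$, and let $\beta_t=\min_g s_t^g/\alpha^g$ and $B(P)=\mu(0\le u_P<\delta)$. Round $t$ proceeds as follows.

1. Each applicant of group $g$ is *marked* with probability $1-\beta_t\alpha^g/s_t^g$. The unmarked applicants have mass $\beta_t$ and composition $\alpha$.
2. A marked applicant is declared ineligible at all institutions with probability
$$\psi_P(\omega)=\mathbf 1\{0\le u_P<\delta\}+\sqrt\delta\,B(P)\,\mathbf 1\{u_P\ge\delta\}.$$
3. Each eligible applicant attends $j_P(\omega)$. Each institution posts the cutoff that fills its seats, so that
$$G_k(P):=\int\mathbf 1\{j_P=k\}\big(1-(1-\beta_t)\psi_P\big)\,d\mu=c_k .\tag{2}$$

The gate acts mainly on applicants whose every offer is borderline, with a much smaller lottery among the rest. A common application service could compute eligibility from the current applications and the posted cutoffs. No knowledge of the evolution model is used.

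**Lemma 1.** *Let $v(\omega)=w_t(\omega,j_P(\omega))$, with $v=0$ when $j_P=\varnothing$, and let $\bar\psi_t=\int\psi_Pv\,d\mu\big/\int v\,d\mu$. Under Gated Greedy,*
$$\pi_t=s_t+\gamma_t(\alpha-s_t),\qquad \gamma_t=\frac{\beta_t\bar\psi_t}{1-(1-\beta_t)\bar\psi_t}\in[\beta_t\bar\psi_t,\,1].$$

Thus the evolution model affects the speed of the pool but not its direction. To state the main result, define
$$S=\int(u_{P^*})_+\,d\mu,\qquad D_\infty=D_\infty(\alpha\|s_0)=\max_g\log\frac{\alpha^g}{s_0^g}.$$
Let $V(\ell)$ be the infimum of the worst-case cost over all policies that keep $b_t\le\ell$ and achieve $s_t\to\alpha$ under every evolution model.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\boxed{\ \lim_{\ell\downarrow0}V(\ell)=S\,D_\infty(\alpha\|s_0).\ }$$
*More precisely, for all small $\delta$, equation (2) has a solution in every round. There are constants $\kappa_\delta>0$ and $S_\delta$, depending only on $\delta$ and the market, with $S_\delta\to S$ as $\delta\to0$, such that (i) and (ii) hold for any choice of solutions.*

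*(i) Under every evolution model, Gated Greedy satisfies*
$$\|s_t-\alpha\|\le\|s_0-\alpha\|\exp\Big(-\kappa_\delta\beta_0\sum_{i<t}\eta_i\Big).$$
*The composition of every institution's class also converges to $\alpha$.*

*(ii) Its bias is at most $\sqrt\delta\,S_\delta$ in every round. Its cost is at most $S_\delta D_\infty$ under every model, and at most $\Lambda\sqrt\delta\,S_\delta D_\infty$ under every $\Lambda$-bounded model.*

*(iii) For every $\varepsilon>0$ there are $\ell>0$ and one fixed influence function $w(\omega)$ under which every policy with $b_t\le\ell$ and $s_t\to\alpha$ has cost at least $(S-\varepsilon)D_\infty$.*

The proofs are in Appendices A and B. Part (iii) covers centralized policies designed for the given $w$. In the worst case, therefore, neither central control nor knowledge of the model improves on the gate.

**Remark (lost score).** Suppose that there is one common score $X$ and all institutions are acceptable. Then $S=\mathbb E(X-p^*)_+$, where $p^*=\min_kP_k^*$. Theorem 1 also holds with bias replaced by the total score lost relative to group-blind selection. For its lower bound, the adversary then needs only role-model models concentrated on one institution, with the institution and $r$ changing between rounds. Appendix B proves both statements.

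**Remark (support after admission).** Suppose that support gives every admit a probability of at least $1/\Lambda$ of becoming a role model. After rescaling, this model is $\Lambda$-bounded. Any such floor, however small, lowers the limiting price to zero. The lottery can then be dropped, and the same proof gives convergence at cost at most $\Lambda\delta D_\infty$.

**Why use a gate?** With two groups, (1) shows that $\pi^0-s^0$ has the sign of $\int\sum_kw\,(q^0-q^1)\,d\mu$. This is nonnegative for every model exactly when $q^1(k\mid\omega)\le q^0(k\mid\omega)$ for all $k$ and almost all $\omega$. An outcome that can never backfire must therefore place both groups alike, except for leaving some members of group $1$ unplaced.

## 4 Threshold Policies under Variations on the Evolution Model

Consider a minority group $0$ and a majority group $1$. Until Section 4.1, the scalars $s,\alpha,\pi$ denote minority shares, and $a^k$ is the minority share of class $k$.

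A *threshold outcome* has cutoffs $P^0,P^1\in[-\infty,\infty]^K$ and places type $\omega$ of group $g$ at $j_{P^g}(\omega)$. Quotas, reserves, bonus points, MFG and CMFG all produce such outcomes. A market has *full support* if every ranking of all institutions above $\varnothing$, combined with every open box of scores, has positive mass.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) In any threshold outcome that admits some majority applicants, there are $k$ and $r\in(0,1]$ such that the minority share in the top fraction $r$ of class $k$ is at most $s$. If $K\ge2$, the market has full support and $P^0\ne P^1$, the inequality can be made strict.*

*(b) If $P^0\le P^1$ and $a^k\le1-r$ for all $k$, then $\pi\le s$ under role-model reinforcement with parameter $r$.*

*(c) For every $\alpha\in(0,1)$ and $\Lambda>1$, there are a market with two institutions and a fixed $\Lambda$-bounded model, depending only on class rank, in which every threshold outcome has $\pi\le s$ at every state $s\le\alpha$.*

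The proof is in Appendix C. In the market of part (c), no threshold policy ever raises the minority share from a state below the target. Gated Greedy reaches the target there at arbitrarily small cost.

To extend MFG beyond the ranked market, call an outcome an *MFG equilibrium* if every class maximizes its mean score minus $\lambda_k(a^k-\alpha)^2$, where $\lambda_k>0$. The maximum is over classes of mass $c_k$ drawn from applicants who weakly prefer $k$ to their placement. CMFG maximizes the sum of these utilities in the ranked market, with a common $\lambda$.

**Proposition 1.** *Let $s_0<\alpha$ and $0<r\le1-\alpha$, and assume role-model reinforcement. Along any sequence of MFG equilibria, $s_t$ is nonincreasing. If $K\ge2$ and the market has full support, then $s_t\to0$. Under CMFG with equal capacities, $s_t$ is also nonincreasing.*

The proof is also in Appendix C. Negative feedback thus survives the removal of the common ranking, and centralization does not in general restore positive feedback.

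### 4.1 Distinct Score Distributions

Consider the ranked market with any number of groups and a constant step size. Suppose that the groups have score densities $f_g$ with finite means, positive on a common interval and zero elsewhere. Let $f=\min_gf_g$, and call $O=\int f$ the *overlap*. Let $T(h)$ be the total score of the top mass $C$ under a density $h$. Let $L_t$ be the score lost in round $t$ relative to group-blind selection, and put
$$L^*=T\Big(\sum_g\alpha^gf_g\Big)-T(f).$$

**Theorem 3.** *If $O<C$, no policy achieves $s_t\to\alpha$ under every evolution model. If $O>C$, some policy does so with $L_t\to L^*$ under every model. In that case, every policy that converges under all models has $\liminf_tL_t\ge L^*$ under some model.*

The proof is in Appendix D.

## 5 Evaluation in Closed Form

We evaluate the results on the settings of Puranik et al. (2024), without simulation.

**Identical score distributions.** Their synthetic market has unit-variance Gaussian scores, $C=0.35$, $s_0=0.25$, $\alpha=0.4$ and $\eta=0.5$. Here $S\approx0.236$ and $D_\infty=\log1.6$. The total score lost over all rounds is $SD_\infty/\eta\approx0.22$. This equals the loss from lowering the mean score of a single cohort by $0.63$ standard deviations. Their choice $r=0.5$ satisfies $r\le1-\alpha$, so the success of CMFG in their experiment depends on unequal capacities.

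**Potential for negative feedback.** In the ranked market, let $C_k=\sum_{j\le k}c_j$ and $E_k=\sum_{j\le k}c_j(a^j-s)$. Fix $r<1$ and suppose that the $E_k$ are small. The top mass $C_{k-1}+rc_k$ of the pool then consists of the first $k-1$ classes and the role models of class $k$. These role models include a minority mass $src_k-E_{k-1}$, so
$$\pi-s=-\frac{E_1+\dots+E_{K-1}}{rC}.$$
Pure reinforcement instead gives $E_K/C$. A slight preference at the upper institutions therefore backfires for every $r<1$.

**Distinct score distributions.** Their Gaussian fits to the law school data have overlap about $0.51$, against a capacity of $0.30$. Robust convergence is possible there.

## 6 Conclusion

Competing institutions can reach a long-term fairness target without knowing how the pool responds, provided that they share an eligibility rule. With identically distributed groups and slight bias, the exact worst-case price is $S\,D_\infty(\alpha\|s_0)$. It falls to zero when every admit has a guaranteed chance of becoming influential. Group-specific thresholds cannot provide either guarantee.

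Our results concern large pools and group-neutral influence, and we have not determined the price when large one-round interventions are allowed. The gate uses group membership and turns away a few strong applicants at random. Whether that is acceptable or lawful lies outside the model.

## References

- Azevedo, E. M. and Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 124(5).
- Çelebi, O. and Flynn, J. P. (2023). Adaptive priority mechanisms. Working paper.
- Chung, K.-S. (2000). Role models and arguments for affirmative action. *American Economic Review*, 90(3).
- Heidari, H. and Kleinberg, J. (2021). Allocating opportunities in a dynamic model of intergenerational mobility. *FAccT*.
- Jabbari, S. and Wang, C. (2026). Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227.
- Jagadeesan, M., Wei, A., Wang, Y., Jordan, M. I. and Steinhardt, J. (2021). Learning equilibria in matching markets from bandit feedback. arXiv:2108.08843.
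- Kamiran, F. and Calders, T. (2012). Data preprocessing techniques for classification without discrimination. *Knowledge and Information Systems*, 33(1).
- Kojima, F. (2012). School choice: Impossibilities for affirmative action. *Games and Economic Behavior*, 75(2).
- Liu, L. T., Dean, S., Rolf, E., Simchowitz, M. and Hardt, M. (2018). Delayed impact of fair machine learning. *ICML*.
- Mouzannar, H., Ohannessian, M. I. and Srebro, N. (2019). From fair decision making to social equality. arXiv:1812.02952.
- Penn, E. M. and Patty, J. W. (2026). Classification in equilibrium: Structure of optimal decision rules. arXiv:2612.00375.
- Puranik, B., Madhow, U. and Pedarsani, R. (2022). A dynamic decision-making framework promoting long-term fairness. *AIES*.
- Puranik, B., Guldogan, O., Madhow, U. and Pedarsani, R. (2024). Long-term fairness in sequential multi-agent selection with positive reinforcement. *IEEE Journal on Selected Areas in Information Theory*. arXiv:2407.07350.
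- Sander, R. H. (2004). A systemic analysis of affirmative action in American law schools. *Stanford Law Review*, 57.
- von Neumann, J. (1951). Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12.
- Yin, T., Raab, R., Liu, M. and Liu, Y. (2023). Long-term fairness with unknown dynamics. *NeurIPS*.

# Appendices

## A Market clearing under the Gated Greedy policy

Let $\rho(\delta)=\sum_k\sup_p\mu(|x_k-p|\le\delta)$. Since the scores have continuous distributions, $\rho(\delta)\to0$ as $\delta\to0$, and $Q$, $B$ and $G$ are continuous in $P$. Moreover,
$$\int\psi_P\,d\mu\le2B(P)\le2\rho(\delta).\tag{3}$$

**Lemma 2.** *(a) For every $\zeta>0$ there is $\xi>0$ such that $\|Q(P)-c\|_1\le\xi$ implies $\|P-P^*\|_\infty\le\zeta$. (b) $B(P^*)>0$ for every $\delta>0$.*

*Proof.* (a) Suppose that $Q(P^n)\to c$. No subsequence has $P_k^n\to+\infty$, since then $Q_k(P^n)\to0$. If $P_k^n\to-\infty$ along a subsequence, then along it
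$$\liminf\sum_jQ_j(P^n)\ge\mu(k\text{ is acceptable}),\qquad\liminf Q_k(P^n)\ge\mu(k\text{ is the first choice}).$$
By Assumption 2, one of these contradicts $Q(P^n)\to c$. Hence $(P^n)$ is bounded. Each limit point solves $Q(P)=c$, so $P^n\to P^*$.

(b) Suppose that $B(P^*)=0$. On the simplex $\{z\ge0:\sum_kz_k=\delta\}$, define $e(z)=Q(P^*+z)-c$. Almost every applicant placed under $P^*$ has margin at least $\delta$ and remains placed under $P^*+z$. No other applicant becomes placed, so $\sum_ke_k(z)=0$. Also $e_k(z)\ge0$ when $z_k=0$, because raising the other cutoffs cannot reduce demand for $k$.

By Brouwer's theorem, the map
$$z\mapsto\delta\,\frac{z+e(z)_+}{\delta+\sum_je_j(z)_+}$$
has a fixed point. There $z_k\sum_j(e_j)_+=\delta(e_k)_+$ for all $k$. If $\sum_j(e_j)_+>0$, then $e_k>0$ whenever $z_k>0$, and $e_k\ge0$ otherwise. This contradicts $\sum_ke_k=0$. Therefore $e(z)=0$, which contradicts the uniqueness of $P^*$. ∎

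**Lemma 3.** *For small $\delta$, equation (2) has a solution for every $\beta_t\in(0,1]$. Taken over all $\beta_t$ and all solutions, $B_\delta:=\inf B(P)$ is positive, and $\zeta_\delta:=\sup\|P-P^*\|_\infty$ tends to $0$ as $\delta\to0$.*

*Proof.* Choose $M$ large and then $\delta$ small so that, for every $k$, we have $\mu(x_k\ge M)<c_k$ and at least one of
$$\mu(k\text{ acceptable},\,x_k\ge-M)>C+2\rho(\delta),\qquad\mu(k\text{ first},\,x_k\ge-M)>c_k+2\rho(\delta).$$
The map sending $P$ to the projection of $P+G(P)-c$ onto $[-M,M]^K$ has a fixed point. There, $G_k>c_k$ would force $P_k=M$, where $G_k<c_k$. So $G\le c$. Next, $G_k<c_k$ would force $P_k=-M$, where (3) gives either $\sum_jG_j>C$ or $G_k>c_k$. Hence $G=c$.

By (3), every solution satisfies $\|Q(P)-c\|_1\le2B(P)\le2\rho(\delta)$, so Lemma 2(a) gives $\zeta_\delta\to0$. Now fix $\delta$. If $B(P^n)\to0$ along a sequence of solutions, the same inequality gives $P^n\to P^*$. Then $B(P^*)=0$, contrary to Lemma 2(b). ∎

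## B Proof details for convergence and the minimax price

*Proof of Lemma 1.* The marked mass of group $g$ is $s_t^g-\beta_t\alpha^g$. Its eligible applicants therefore have density $(1-\psi_P)s_t^g+\psi_P\beta_t\alpha^g$ with respect to $\mu$. The sum of these densities lies in $[\beta_t,1]$, so $\int v\,d\mu$ is positive and finite. Integrating against $v$ and normalizing gives
$$\pi_t=\frac{(1-\bar\psi_t)s_t+\bar\psi_t\beta_t\alpha}{(1-\bar\psi_t)+\bar\psi_t\beta_t},$$
which is the claim. ∎

*Proof of Theorem 1.* Solutions of (2) exist by Lemma 3. Set $\kappa_\delta=\sqrt\delta B_\delta$ and $S_\delta=S+\zeta_\delta+\sqrt\delta$.

(i) Wherever $v>0$ we have $u_P\ge0$. Hence $\bar\psi_t\ge\sqrt\delta B(P)\ge\kappa_\delta$. By Lemma 1,
$$s_{t+1}-\alpha=(1-\eta_t\gamma_t)(s_t-\alpha),\qquad\beta_{t+1}=\beta_t+\eta_t\gamma_t(1-\beta_t).\tag{4}$$
So $\beta_t\ge\beta_0$ and $\gamma_t\ge\kappa_\delta\beta_0$, which gives the rate. Lemma 1, applied to the influence function that equals $1$ at institution $k$ and $0$ elsewhere, shows that the composition of class $k$ lies between $s_t$ and $\alpha$.

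(ii) Put $y_t=(1-\beta_t)\bar\psi_t<1$. By (4) and the concavity of the logarithm,
$$\log\frac{\beta_{t+1}}{\beta_t}=\log\Big(1-\eta_t+\frac{\eta_t}{1-y_t}\Big)\ge\eta_t\log\frac1{1-y_t}\ge\eta_ty_t .$$
Since $\beta_t\le1$, summing gives
$$\sum_t\eta_ty_t\le\log(1/\beta_0)=D_\infty.\tag{5}$$
Eligible applicants have $d_P=0$, and ineligible applicants have $d_P=u_P$. Also $\int(u_P)_+\,d\mu\le S+\zeta_\delta$. Therefore
$$b_t\le(1-\beta_t)\big[\delta B(P)+\sqrt\delta B(P)(S+\zeta_\delta)\big]=(1-\beta_t)\sqrt\delta\,B(P)\,S_\delta.\tag{6}$$
In particular, $b_t\le\sqrt\delta S_\delta$. Under every model $\sqrt\delta B(P)\le\bar\psi_t$, so $b_t\le S_\delta y_t$. Under a $\Lambda$-bounded model $\bar\psi_t\ge B(P)/\Lambda$, so $b_t\le\Lambda\sqrt\delta S_\delta y_t$. Both cost bounds follow from (5).

(iii) Almost every applicant placed under $P^*$ has a positive margin, so $S>0$. Choose $\zeta>0$ with $2\zeta<\min(\varepsilon,S)$, and take $\xi$ from Lemma 2(a). Choose $\tau>0$ with $\rho(\tau)\le\xi/4$, and set
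$$\ell=\min(\zeta,\tau\xi/8),\qquad w(\omega)=(u_{P^*}(\omega)-\zeta)_+,\qquad W=\int w\,d\mu\ge S-\zeta .$$

Let $b(q)\le\ell$, and take any $P$ with $b(q,P)\le2\ell$. Consider an applicant placed at $j$, with $d_P(\omega,j)<\tau$ and $|x_k-P_k|>\tau$ for all $k$. She clears the cutoff of $j$, if $j\ne\varnothing$, and fails that of every institution she prefers. Hence $j=j_P(\omega)$.

By Markov's inequality, the mass placed anywhere other than $j_P$ is at most $2\ell/\tau+\rho(\tau)\le\xi/2$. Since $q$ fills all seats, $\|Q(P)-c\|_1\le\xi$, and so $\|P-P^*\|_\infty\le\zeta$.

It follows that $w\le(u_P)_+=d_P(\cdot,\varnothing)$. The integral of $w$ over unplaced applicants is thus at most $b(q,P)$. Taking the infimum over $P$, the total influence is at least $W-b(q)>0$. The influence of group $g$ is at most $s^gW$. By (1),
$$\frac{s_{t+1}^g}{s_t^g}\le1+\frac{\eta_tb_t}{W-b_t}\le\exp\Big(\frac{\eta_tb_t}{S-2\zeta}\Big).\tag{7}$$
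Multiply over $t$, use $s_t\to\alpha$, and choose the group that attains $D_\infty$. This gives $\sum_t\eta_tb_t\ge(S-2\zeta)D_\infty$.

Finally, letting $\delta\to0$ in (i) and (ii) gives $V(\ell)\le SD_\infty$ for every $\ell>0$. Part (iii) gives the matching limit. ∎

*Proof of the remark on lost score.* The unplaced applicants above $p^*$ and the placed applicants below $p^*$ have equal mass. For any real $p$, the lost score is therefore
$$L=\int_{\text{unplaced},\ x\ge p^*}(x-p)+\int_{\text{placed},\ x<p^*}(p-x).$$
Taking $p=\min_kP_k$ shows that $L\le b(q,P)$, so the upper bounds carry over. Taking $p=p^*$ and $w=(x-p^*)_+$ shows that the total influence is at least $S-L$. Thus (7) holds with $L_t$ in place of $b_t$ and $W=S$.

This $w$ is a mixture, over $k$ and $z>p^*$, of the indicators of attending $k$ with a score above $z$. Each indicator selects a top fraction of one class. In every round, at least one of those with positive mass gives group $g$ a share no larger than the mixture does. The adversary chooses that one. ∎

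## C Failure of threshold policies

We compare the placements of the same type in the two groups.

**Lemma 4.** *(a) Suppose that $P_k^0\ge P_k^1$ for $k\in H$ and $P_k^0\le P_k^1$ for $k\notin H$. Then $j_{P^0}(\omega)\in H$ implies $j_{P^1}(\omega)\in H$. (b) Suppose that $P^0\le P^1$. Then $j_{P^0}(\omega)=k$ and $x_k\ge P_k^1$ imply $j_{P^1}(\omega)=k$.*

*Proof.* (a) The minority applicant's choice is available to the majority applicant. Every option outside $H$ that is available to the majority applicant was also available to the minority applicant, and so is worse than that choice.

(b) The majority applicant has a subset of the minority applicant's options, and this subset contains $k$. ∎

*Proof of Theorem 2.* (a) Let $H=\{k:P_k^0>P_k^1\}$. If $H$ is nonempty, Lemma 4(a) shows that the minority holds at most a share $s$ of the seats in $H$. Some $k\in H$ then has $a^k\le s$, and we take $r=1$.

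For strictness, consider types that rank some $k\in H$ first, with $x_k>P_k^1$ and $x_j<P_j^0$ for all $j\in H$. They enter $H$ only as majority applicants. Under full support they have positive mass.

If $H$ is empty, take an institution $j$ that admits majority applicants. Its admits with $x_j\ge P_j^1$ form a top fraction $r>0$ of its class. By Lemma 4(b), their minority share is at most $s$.

For strictness, choose $j\ne k$ with $P_k^0<P_k^1$ and $P_j^1<\infty$. This is immediate if no majority cutoff is $+\infty$. Otherwise take $k$ with $P_k^1=\infty$, which has $P_k^0<\infty$ because its seats are filled, and take $j$ as above. Consider types that rank $k$ first and $j$ second, with $x_k\in(P_k^0,P_k^1)$ and $x_j>P_j^1$. They have positive mass and attend $j$ only as majority applicants.

(b) The majority forms at least a fraction $r$ of class $k$, and its members score at least $P_k^1$. So every role model at $k$ scores at least $P_k^1$. By Lemma 4(b), a type that is a role model in the minority is also one in the majority. Writing $R^g$ for the fraction of group $g$ that become role models, we obtain
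$$\pi-s=\frac{s(1-s)(R^0-R^1)}{rC}\le0.\tag{8}$$

(c) Put $p=1/\Lambda$ and $\sigma=(1-\alpha)/3$. Each of the two institutions is the first choice of half the applicants. An applicant's score is uniform on $[0,1]$ at her first choice and uniform on $[2,3]$ at the other institution. The other institution is acceptable with probability $p$. These draws are independent. Let
$$c_1=c_2=\bar c=\frac{1-(1-p)\sigma}{2},\qquad r=\frac{p\sigma}{2\bar c}\in(0,1).$$
Influence is $\Lambda$ in the top fraction $r$ of each class and $1$ elsewhere. The total influence is always $2\bar c+(\Lambda-1)p\sigma=1$.

Take any threshold outcome at a state $s\le\alpha$. If $P_k^1\ge1$ for some $k$, the unplaced mass is at least $(1-s)(1-p)/2$. This exceeds $(1-p)\sigma=1-2\bar c$, which is impossible. So both majority cutoffs are below $1$, and a majority applicant always clears the cutoff of her second choice.

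Let $\sigma_k/2$ be the mass of applicants who rank $k$ first and are rejected there. Let $n_k$ be the mass who attend $k$ as their second choice. Then $n_k\le p\sigma_{3-k}/2$ and $(1-\sigma_k)/2+n_k=\bar c$, so
$$\sigma_k=(1-p)\sigma+2n_k\le(1-p)\sigma+p\,\sigma_{3-k}.\tag{9}$$
Hence $\max_k\sigma_k\le\sigma$, and $n_k\le p\sigma/2=r\bar c$. Second-choice admits outscore all first-choice admits, so each has influence $\Lambda$.

A majority applicant accepted by her first choice has influence at least $1$. One who is rejected has expected influence $p\Lambda=1$. The majority's influence is therefore at least $1-s$ out of a total of $1$, which gives $\pi\le s$.

It remains to check Assumption 2. Each institution is the first choice of a mass $1/2>\bar c$. For group-blind cutoffs that clear the market, both cutoffs are below $1$, and (9) holds with equality. Its unique solution gives $P^*=(\sigma,\sigma)$, which does clear the market. ∎

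*Proof of Proposition 1.* Fix an MFG equilibrium at $s<\alpha$, and let $h_k=2\lambda_k(\alpha-a^k)$. The feasible classes of institution $k$ form a convex set. Its optimal class therefore also maximizes the linearized utility, which is the mean of $x_k+h_k\mathbf 1\{g=0\}$.

By Assumption 2, a mass greater than $c_k$ weakly prefers $k$ to its placement. The class consists of those among them whose adjusted score exceeds a finite cutoff. The equilibrium is thus a threshold outcome with $P_k^1-P_k^0=h_k$.

Apply Lemma 4(a) to $H=\{k:h_k\le0\}$. If $H$ were nonempty, its minority share would be at most $s$, although $a^k\ge\alpha>s$ for all $k\in H$. Hence $P_k^0<P_k^1$ and $a^k<\alpha\le1-r$ for all $k$. Theorem 2(b) shows that $s_t$ is nonincreasing.

Now assume full support and $K\ge2$, and suppose that $s_t\downarrow s_\infty>0$. Since $\sum_t\eta_t=\infty$, some subsequence has $\pi_t-s_t\to0$. The gaps $h_k$ are bounded, so the cutoffs are bounded by the argument of Lemma 2(a). Pass to a further subsequence on which they converge. Some limiting gap $h_k$ is positive. Otherwise the two groups would have equal limiting cutoffs, giving $a^k\to s_\infty<\alpha$ and hence a positive limiting gap.

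Choose an open interval $J$ that eventually lies in $(P_k^0,P_k^1)$, and an institution $j\ne k$. Choose $M$ above all the cutoffs, with $\mu(x_j>M)<rc_j$. Consider the types that rank $k$ first and $j$ second, with $x_k\in J$ and $x_j>M$. They have a fixed positive mass. As majority applicants they are role models at $j$. As minority applicants they attend $k$ with a score below $P_k^1$, and are not role models. By (8), $\pi_t-s_t$ stays bounded away from zero, a contradiction.

Finally, consider CMFG with equal capacities. The sum of the mean scores, and the constraints that couple the institutions, depend only on the average $\bar a$ of the $a^k$. Strict convexity of the fairness loss forces $a^k=\bar a$ for all $k$. The total score is concave in $\bar a$ and maximized at $s$, so $\bar a\in[s,\alpha]$. The first $k$ institutions then admit a fraction $\bar aC_k/s$ of the minority, which is at least the fraction $(1-\bar a)C_k/(1-s)$ that they admit of the majority. Thus $P^0\le P^1$, and Theorem 2(b) applies. ∎

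## D Proof details for distinct score distributions

*Proof of Theorem 3.* Suppose that $O>C$. First retain each applicant of group $g$ and score $x$ with probability $f(x)/f_g(x)$. After normalization, the retained applicants form a ranked market with state $s_t$, common density $f/O$ and capacities $c_k/O$. This market satisfies Assumptions 1 and 2, and we run Gated Greedy in it.

Theorem 1 gives $s_t\to\alpha$. By (6) and the remark on lost score, the admitted score tends to $T(f)$. The group-blind score is
$$T\Big(\sum_gs_t^gf_g\Big)=\min_p\Big\{pC+\sum_gs_t^g\int(x-p)_+f_g\Big\}.$$
This is concave in $s_t$, and hence continuous at the interior point $\alpha$. Thus $L_t\to L^*$.

Conversely, take a policy that converges under every model. Let $\nu_t^g\le s_t^gf_g$ be the score density of the admits from group $g$. Put $\nu_t=\sum_g\nu_t^g$ and
$$\Delta_t=\max_g\|\nu_t^g-\alpha^g\nu_t\|_1 .$$
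There are a group $g$ and a set of scores $A_t$ with $\big|\int_{A_t}(\nu_t^g-\alpha^g\nu_t)\big|\ge\Delta_t/2$. Consider the model $w_t=\mathbf 1_{A_t}$, with $w_t\equiv1$ when $\Delta_t=0$. Under this model, $\|\pi_t-\alpha\|_\infty\ge\Delta_t/(2C)$.

With a constant step size, $s_t\to\alpha$ forces $\pi_t\to\alpha$. Hence $\Delta_t\to0$, and
$$\int(\nu_t-f)_+\le\sum_g\int(\nu_t-f_g)_+\le\sum_g\frac{\Delta_t+|s_t^g-\alpha^g|}{\alpha^g}\longrightarrow0 .$$
Since $\int\nu_t=C$, this requires $O\ge C$.

If $O>C$, let $p$ be the cutoff of the top mass $C$ under $f$. Then
$$\int x\,\nu_t\le pC+\int(x-p)_+\nu_t\le T(f)+\int(x-p)_+(\nu_t-f)_+ .$$
The last term tends to zero, because $(\nu_t-f)_+\to0$ in $L^1$ and is dominated by $\sum_gf_g$, which has a finite first moment. Therefore $\liminf_tL_t\ge L^*$. ∎
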